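\documentclass{article}
\usepackage[totalwidth=13.0cm,totalheight=20.0cm]{geometry}
\usepackage{latexsym,amsthm,amsmath,amssymb,url}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\QL}{\textsc{Quantum Max Lin-2 AA}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Quantum Max Lin-2 above Average}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A Hamiltonian $H$ on $n$ qubits is \emph{integral} if it is an integer combination of tensor products of Pauli matrices, the identity excluded. Its eigenvalues average to zero, and we ask whether the largest one, $\lambda(H)$, exceeds a parameter $k$. For diagonal $H$ this is Max Lin-2 above Average, which was shown to be fixed-parameter tractable in two special cases by Crowston, Gutin and Jones (2010) and in general by Crowston et al.\ (FSTTCS 2011).

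We prove that the problem is fixed-parameter tractable for all integral Hamiltonians. The algorithm is classical, deterministic and exact, and it assumes neither locality nor commutativity. It comes with a structure theorem: if $\lambda(H)\le k$ then, after a Clifford change of basis, the state of at most $q(k)$ qubits can be fixed so that every state of the other qubits is optimal. Moreover, $\lambda(H)$ takes only finitely many values below $k$.

For diagonal $H$ one can take $q(k)=k$. We show that in general $q(k)$ is at least a tower of twos of height $\Omega(\log k)$. We also show that no exact fixed-parameter algorithm has elementary dependence on $k$, unless nondeterministic linear space is contained in deterministic time $2^{o(n)}$.
\end{abstract}

\section{Introduction}\label{sec1}

A problem with input $x$ and parameter $k$ is \emph{fixed-parameter tractable} if it can be solved in time $f(k)|x|^{O(1)}$ for some computable function $f$. We call $f$ \emph{elementary} if it is bounded by a fixed number of iterated exponentials. For a maximization problem in which a random solution already has a large value, the informative parameter is the amount by which the optimum exceeds this average.

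A basic example is Max Lin-2. Here we have equations $\sum_{i\in\alpha_j}z_i=b_j$ over $\F_2$ with positive integer weights $w_j$, and we ask whether the satisfied equations can outweigh the falsified ones by at least $k$. Let $\mathsf Z_i$ be the Pauli matrix $\mathrm{diag}(1,-1)$ acting on qubit $i$. Then the question is whether the diagonal matrix $\sum_j(-1)^{b_j}w_j\prod_{i\in\alpha_j}\mathsf Z_i$ has an eigenvalue greater than $k-1$. If the other two Pauli matrices are allowed as well, we obtain the problem of this paper. Up to a change of sign, it is the ground energy problem for qubit Hamiltonians, with energy measured from that of the maximally mixed state. When $k$ is unrestricted, it is QMA-hard \cite{KKR}.

Mahajan et al.\ \cite{MRS} asked whether Max Lin-2 above the average is fixed-parameter tractable. Gutin et al.\ \cite{GKSY} settled three special cases by moment inequalities. Crowston, Gutin and Jones \cite{CGJ} extended two of them with an algorithm that repeatedly imposes one equation and substitutes it into the others. This algorithm was developed in \cite{CGJKR} and led to the complete solution of Crowston et al.\ \cite{CFG}, with $f(k)=2^{O(k\log k)}$.

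The closest work on Hamiltonians that we know of is by Harrow and Montanaro \cite{HM}. They bound the distance between the average and the extreme eigenvalues when each term acts on few qubits and each qubit occurs in few terms. For terms on a bounded number of qubits one can also repeat the moment argument of \cite{GKSY}, using the hypercontractive inequality of \cite{MO}. Average-case instances of the same quantum analogue of linear equations are studied in \cite{KN}, and a different parameter, the Hamming weight of the state, in \cite{BJL}. None of these results covers terms of arbitrary size. The substitution algorithm does not cover them either, since imposing terms one at a time produces only stabilizer states. For example, a sum of $m$ pairwise anticommuting terms has largest eigenvalue $\sqrt m$, while no stabilizer state has energy above~$1$.

In this paper we prove that the quantum problem is fixed-parameter tractable for arbitrary terms with integer weights (Theorem~\ref{thm:fpt}). We also describe the {\sc no}-instances: their optimum is determined by a number of qubits that depends on $k$ only (Theorem~\ref{thm:structure}). This number is at most $k$ for linear equations, but for Hamiltonians it has no elementary bound (Theorem~\ref{thm:tower}). Under an assumption on linear space, the same holds for the function $f$ of every exact fixed-parameter algorithm (Theorem~\ref{thm:time}). Apart from standard facts on Pauli matrices, the only result used in the proofs is the idempotent theorem of Green and Sanders~\cite{GS}.

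\section{Quantum Max Lin-2 above the Average}\label{sec2}

A \emph{Pauli string} is a tensor product of $n$ matrices from $\{I,\mathsf X,\mathsf Y,\mathsf Z\}$. We consider the following problem.

\begin{center}
\fbox{~\begin{minipage}{11cm}
\textsc{Quantum Max Lin-2 above the Average} ({\QL})

\smallskip
\emph{Instance:} An \emph{integral Hamiltonian} $H=\sum_{j=1}^m w_jP_j$, given as a list of distinct Pauli strings $P_j\ne I$ on $n$ qubits with integer weights $w_j$, and a nonnegative integer $k$.

\smallskip
\emph{Parameter:} $k$.

\smallskip
\emph{Question:} Is the largest eigenvalue $\lambda(H)$ of $H$ greater than $k$?
\smallskip
\end{minipage}~}
\end{center}

As for linear equations, the weights must be integers, since otherwise we could scale $k$ to $1$. For $k=0$ the answer is {\sc yes} unless $H=0$, so in this section $k\ge1$. We write $G\succeq0$ if $G$ is Hermitian and positive semidefinite. Thus the answer is {\sc no} if and only if $kI-H\succeq0$.

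We recall some standard facts; see, e.g., \cite{Got}. The strings $P_a$ are indexed by \emph{labels} $a\in V=\F_2^{2n}$ in such a way that $P_aP_b$ is a power of $\ii$ times $P_{a+b}$, and $P_aP_b=(-1)^{[a,b]}P_bP_a$ for a nondegenerate alternating form $[\cdot,\cdot]$. With $\tau=2^{-n}\tr$ we have $\tau(P_a)=0$ for $a\ne0$. The operators $\ii^jP_a$ form the \emph{Pauli group} $\cP$, and a unitary that normalizes $\cP$ is a \emph{Clifford} unitary.

A \emph{stabilizer group} is a subgroup $\cS$ of $\cP$ that does not contain $-I$. Its elements are Hermitian, commute and have distinct labels. These labels form an \emph{isotropic} subspace, i.e., one on which $[\cdot,\cdot]$ vanishes, and every isotropic subspace arises in this way. The sum $\sigma(\cS)$ of all elements of $\cS$ is $|\cS|$ times an orthogonal projector of rank $2^n/|\cS|$, the \emph{projector of $\cS$}. Let $E_d=\kb{0}{0}^{\otimes d}$. Conjugations by Clifford unitaries with the following effects can be found in polynomial time.
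\begin{itemize}
\item[(C1)] A given stabilizer group of order $2^d$ is mapped to $\{I,\mathsf Z\}^{\otimes d}\otimes I$, and so its projector is mapped to $E_d\otimes I$.
\item[(C2)] All strings with labels in a given subspace $U$ are mapped to operators on the first $q$ qubits, where $q$ is the dimension of a maximal isotropic subspace of~$U$.
\end{itemize}

A \emph{piece} is an operator $Q\sigma(\cS)$, where $Q\in\cP$ and $\cS$ is a stabilizer group. We store it as $Q$ together with generators of $\cS$. Let $\ell(X)$ be the least number of pieces with sum $X$. For $C\subseteq V$, let $X_C$ be the part of the Pauli expansion of $X$ with labels in $C$. If $C$ is a coset of a subspace, this operation turns a piece into a piece or into zero, and hence
\begin{equation}\label{eq:restrict}
\ell(X_C)\le\ell(X).
\end{equation}

For a function $h$ on a finite abelian group, let $\hat h(\chi)=\mathbb E_a\,h(a)\overline{\chi(a)}$ and $\|h\|_A=\sum_\chi|\hat h(\chi)|$, where $\chi$ runs over the characters.

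\begin{lemma}[{\cite[Theorem 1.3]{GS}}]\label{lem:GS}
An integer-valued function $h$ on a finite abelian group with $\|h\|_A\le M$ is a sum of at most $\gamma(M)=\exp\exp(O(M^4))$ functions $\pm1_C$, where each $C$ is a coset of a subgroup.
\end{lemma}

The next lemma transfers this to Pauli strings. With a weaker bound, it can also be derived from the non-abelian idempotent theorem of Sanders \cite{San}. Our route through squared coefficients and isotropic subspaces is borrowed from stabilizer testing \cite{ABD,BDH}.

\begin{lemma}\label{lem:pieces}
There is a computable elementary function $L(k)\ge k$ such that $\ell(kI-H)\le L(k)$ for every integral Hamiltonian $H$ with $\lambda(H)\le k$.
\end{lemma}
\begin{proof}
Write $G=kI-H=\sum_ag(a)P_a$ and $h=g^2$. Since $G\succeq0$, for every $b$ we have $\sum_ah(a)(-1)^{[a,b]}=\tau(GP_bGP_b)\ge0$. Thus $\hat h\ge0$ and $\|h\|_A=h(0)=k^2$. By Lemma~\ref{lem:GS}, $h=\sum_{i=1}^N\pm1_{C_i}$ with $N\le\gamma(k^2)$.

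Let $h(x)\ne0$, and let $x+U$ be the intersection of those $C_i$ that contain $x$. For each of the other $C_i$, choose an affine hyperplane through $x$ that misses $C_i$. At least $2^{-N}|U|$ points of $x+U$ lie in all these hyperplanes, and at each of them $h$ equals $h(x)\ge1$. Using $\hat h\ge0$ for the second inequality, we get
\[
2^{-N}|U|\le\sum_{a\in x+U}h(a)\le\sum_{a\in U}h(a)=\tau(G_U^2).
\]
The operator $G_U$ is the average of $P_bGP_b$ over $b\in U^\perp$, so $G_U\succeq0$. Let $U_0$ be a maximal isotropic subspace of $U$. By (C2), $G_U$ is conjugate to $G'\otimes I$, where $G'$ has order $|U_0|$ and trace $k|U_0|$. Hence $\tau(G_U^2)\le\|G_U\|\tau(G_U)\le k^2|U_0|$, and $x+U$ is a union of at most $2^Nk^2$ cosets of $U_0$. As $x$ varies, at most $2^N$ sets $x+U$ occur. So the support of $g$ is covered by at most $N'=4^Nk^2$ cosets of isotropic subspaces.

By inclusion--exclusion, $G$ is a signed sum of at most $2^{N'}$ operators $G_C$, where each $C$ is a coset of an isotropic subspace. Fix such a $C$ and write $G_C=Q\sum_{T\in\cS}c(T)T$, where $Q$ is a Pauli string and $\cS$ is a stabilizer group. The numbers $c(T)=\tau(TQG)$ are Gaussian integers. For a character $\chi$ of $\cS$ we have $\hat c(\chi)=\tau(\Pi_\chi QG)$, where the operators $\Pi_\chi=\mathbb E_T\,\chi(T)T$ are orthogonal projectors with sum $I$. Therefore $\|c\|_A=\tau(RQG)$ for a unitary $R=\sum_\chi\theta_\chi\Pi_\chi$ with $|\theta_\chi|=1$, and so $\|c\|_A\le\tau(G)=k$. The real and imaginary parts of $c$ satisfy the same bound. Lemma~\ref{lem:GS} now gives $\ell(G_C)\le2\gamma(k)$, and thus $\ell(G)\le2^{N'+1}\gamma(k)$.
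\end{proof}

The pieces need not be positive or even Hermitian, and they need not commute with each other. To deal with this, we group them. Let $J$ be a nonempty family of pieces $Q_i\sigma(\cS_i)$. Its \emph{core} $\cT$ is the group of elements that lie in every $\cS_i$ and commute with every $Q_i$. Its \emph{width} is $\sum_i|\cS_i|/|\cT|$. Both can be computed by linear algebra. A single piece has width at most $2$, passing to a subfamily does not increase the width, and the core of a union is the intersection of the cores.

If $J$ has width at most $t$, then its sum is $B=A'\sigma(\cT)$, where $A'$ is a sum of at most $t$ elements of $\cP$ that commute with $\cT$. Let $|\cT|=2^d$ and apply (C1) to $\cT$. The summands of $A'$ now act as $I$ or $\mathsf Z$ on each of the first $d$ qubits, and these factors are absorbed by $E_d$. Applying (C2) to the other qubits, we find that $B$ is Clifford-conjugate to
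\begin{equation}\label{eq:normal}
2^dE_d\otimes A\otimes I,
\end{equation}
where $A$ is a sum of at most $t$ elements of the Pauli group on at most $t$ qubits. We call $A$ a \emph{reduced matrix} of $J$. Clearly $B\succeq0$ if and only if $A\succeq0$. Also $\ell(B)=\ell(A)$. Indeed, tensoring turns pieces for $A$ into pieces for (\ref{eq:normal}), and the converse is (\ref{eq:restrict}) for the subspace of labels supported on the qubits of $A$.

Put $F(t)=2^{4^t}$ and consider the following algorithm, whose input is a list of $N$ pieces.

\begin{center}
\fbox{~\begin{minipage}{11cm}
\textsc{Algorithm $\cal M$}
\begin{enumerate}
\item Make each piece a family of its own, add the family $\{I,-I\}$, and set $t=N+3$.
\item While two of the families have cores $\cT,\cT'$ with
\[\max(|\cT|,|\cT'|)\le F(t)^2\,|\cT\cap\cT'|,\]
replace these families by their union and replace $t$ by $2tF(t)^2$.
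\end{enumerate}
\end{minipage}~}
\end{center}

All widths stay at most $t$. There are at most $N$ iterations, so the final $t$ is at most $t_N$, the $N$-th iterate of $t\mapsto2tF(t)^2$ at $N+3$. This is bounded by a tower of twos of height $O(N)$. Denote the final families by $J_0,\ldots,J_s$, where $J_0$ contains the added pair, their cores by $\cT_j$ and their sums by $B_j$. Then $s<t$, the core $\cT_0$ is trivial, and
\begin{equation}\label{eq:sep}
\max(|\cT_i|,|\cT_j|)>F(t)^2\,|\cT_i\cap\cT_j|\qquad(i\ne j).
\end{equation}
The main property of $\cal M$ is that positivity can be checked family by family.

\begin{lemma}\label{lem:positive}
Let $X$ be the sum of the pieces given to $\cal M$. Then $X\succeq0$ if and only if $B_j\succeq0$ for all $j$. If $X=0$, then $B_j=0$ for all $j$.
\end{lemma}
\begin{proof}
We have $X=\sum_jB_j$, which gives the `if' part. Suppose that $X\succeq0$ and that the reduced matrix $A$ of some $J_j$ does not satisfy $A\succeq0$. Put $F=F(t)$ and $\cT=\cT_j$, and let $\Pi$ be the projector of $\cT$ and $\rho$ its rank.

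For some $\zeta\in\{1,\ii,-\ii\}$, the Hermitian matrix $\zeta A+\bar\zeta A^*$ has a negative eigenvalue $-\delta$. This matrix has order at most $2^t$, norm at most $2t$ and Gaussian integer entries. The product of its nonzero eigenvalues is therefore a nonzero integer, and $\delta\ge(2t)^{-2^t}$. By (\ref{eq:normal}), the eigenspace of $\zeta B_j+\bar\zeta B_j^*$ for the eigenvalue $-\delta|\cT|$ lies in the range of $\Pi$ and has dimension at least $2^{-t}\rho$.

Call an index $i$ \emph{large} if $|\cT_i|\ge F|\cT|$. In that case $B_i$ has rank at most $\rho/F$. Let $\Psi$ be the orthogonal projector onto the intersection of the above eigenspace with the kernels of the $B_i$ for all large $i$. Then
\[
\tr\Psi\ge(2^{-t}-t/F)\rho\ge2^{-t-1}\rho,
\]
and $\tr(\Psi B_i)=0$ for large $i$.

Now let $i\ne j$ be an index that is not large. By (\ref{eq:sep}), $|\cT_i\cap\cT|<|\cT|/F$. Put $S=\sigma(\cT_i)\succeq0$. For $T\in\cT_i$, the trace of $\Pi T$ is $\pm\rho$ if $\pm T\in\cT$ and is zero otherwise, and the first case holds for at most $2|\cT_i\cap\cT|$ elements $T$. So for every $Q\in\cP$,
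\[
\tr(\Psi QSQ^*)\le\tr(\Pi QSQ^*)=\sum_{T\in\cT_i}\pm\tr(\Pi T)\le2\rho|\cT|/F.
\]
By the Cauchy--Schwarz inequality, $|\tr(\Psi QS)|^2\le\tr(\Psi QSQ^*)\tr(\Psi S)$. Since $B_i$ is a sum of at most $t$ operators $QS$, we obtain $|\tr(\Psi B_i)|\le2t\rho|\cT|/F$.

Adding up over all families,
\[
2\re\bigl(\zeta\tr(\Psi X)\bigr)\le\rho|\cT|\bigl(-\delta2^{-t-1}+4t^2/F\bigr)<0,
\]
because $F>2^{t+3}t^2(2t)^{2^t}$ for $t\ge3$. But $\tr(\Psi X)$ is real and nonnegative and $\re\zeta\ge0$, a contradiction.

Negating all pieces changes no core and no width. So if $X=0$, then $B_j\succeq0$ and $-B_j\succeq0$ for all $j$.
\end{proof}

\begin{theorem}\label{thm:structure}
There is a function $q(k)$, bounded by a tower of twos of elementary height, with the following property. For every integral Hamiltonian $H$ on $n$ qubits with $\lambda(H)\le k$ there are a Clifford unitary $\Gamma$ and a state $\varphi$ of $q\le q(k)$ qubits such that $\Gamma(\varphi\otimes\psi)$ is an eigenvector of $H$ with eigenvalue $\lambda(H)$ for every state $\psi$ of the other $n-q$ qubits.

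Moreover, only finitely many numbers in $[0,k]$ are largest eigenvalues of integral Hamiltonians.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:pieces}, $G=kI-H$ is a sum of at most $L=L(k)$ pieces. Apply $\cal M$ to them. Then $B_0$ is a sum of at most $t\le t_L$ elements of $\cP$, and $G\succeq B_0\succeq0$ by Lemma~\ref{lem:positive}. Let $\mu$ be the least eigenvalue of $B_0$, and let $\Psi_0$ be the projector onto the corresponding eigenspace. Note that $\Psi_0$ is a polynomial in $B_0$.

Start with the list of the summands of $B_0$. For $j=1,\ldots,s$, append an element $T_j\in\cT_j$ that commutes with all listed elements and whose label is not in the span of their labels. Such an element exists. The list has fewer than $2t$ elements, so the first condition defines a subgroup of index at most $4^t$ and the second excludes at most $4^t$ elements, while $|\cT_j|>F(t)^2>16^t$ by (\ref{eq:sep}) with $i=0$.

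Now $\Psi=\Psi_0\prod_{j=1}^s(I-T_j)/2$ is a product of commuting projectors, and the condition on labels gives $\tr\Psi=2^{-s}\tr\Psi_0>0$. Since $\sigma(\cT_j)(I-T_j)=0$, we have $B_j\Psi=0$ for $j\ge1$. Hence $G\Psi=\mu\Psi$. As $G\succeq\mu I$, it follows that
\begin{equation}\label{eq:value}
\lambda(H)=k-\mu,
\end{equation}
and that $H$ acts as $\lambda(H)$ on the range of $\Psi$.

The labels occurring in $\Psi$ span a space of dimension at most $2t$. By (C2), $\Psi=\Gamma(\Psi'\otimes I)\Gamma^*$, where $\Psi'$ acts on at most $2t$ qubits. Take $\varphi$ in the range of $\Psi'$, and $q(k)=2t_L$. Finally, $\mu$ is the least eigenvalue of a reduced matrix of $J_0$, and for fixed $k$ there are finitely many such matrices.
\end{proof}

To turn this into an algorithm we have to find the pieces. We do so by iterative compression, a method introduced in \cite{RSV}. The compression step rests on the last sentence of Lemma~\ref{lem:positive}.

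\begin{lemma}\label{lem:compress}
Given at most $2L$ pieces with sum $X$, we can either find at most $L$ pieces with sum $X$ or correctly report that $\ell(X)>L$, in time $f(L)n^{O(1)}$ for a computable function $f$.
\end{lemma}
\begin{proof}
Try all partitions of the given list into families of width at most $t_{3L}$. For each family, with sum $B$, compute a reduced matrix $A$. Its size is bounded in terms of $L$, so exhaustive search finds $\ell(A)$ pieces with sum $A$. By (\ref{eq:normal}) these give $\ell(B)$ pieces with sum $B$. If some partition yields at most $L$ pieces in total, output them. Otherwise report that $\ell(X)>L$.

Suppose that $X$ is the sum of at most $L$ pieces $Y_i$. We show that some partition succeeds. Apply $\cal M$ to the given pieces together with the pieces $-Y_i$. By Lemma~\ref{lem:positive}, each resulting family has sum zero. Deleting the pieces $-Y_i$ and the added pair leaves a partition of the given list into families of width at most $t_{3L}$. The sum of each of them equals the sum of those $Y_i$ whose negatives were deleted from it. Hence this partition yields at most $L$ pieces.
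\end{proof}

Let $G=kI-H=\sum_ag(a)P_a$ and $L=L(k)$. For a binary string $p$, let $C(p)$ be the coset of all labels that begin with $p$. The following algorithm computes a list of at most $L$ pieces with sum $G_{C(p)}$ for each $p$ with $G_{C(p)}\ne0$. For all other $p$ the list is taken to be empty.

\begin{center}
\fbox{~\begin{minipage}{11cm}
\textsc{Algorithm $\cal Q$}
\begin{enumerate}
\item If $|g(a)|>k$ for some $a$, answer {\sc yes}. Otherwise, let the list of each label $a$ with $g(a)\ne0$ consist of $|g(a)|$ copies of $\pm P_a$.
\item For $j=2n-1,\ldots,0$ and each $p$ of length $j$ with $G_{C(p)}\ne0$, join the lists of $p0$ and $p1$ and apply Lemma~\ref{lem:compress} to obtain the list of $p$. If it reports $\ell(G_{C(p)})>L$, answer {\sc yes}.
\item Apply $\cal M$ to the list of the empty string. Answer {\sc no} if every family has a reduced matrix $A\succeq0$, and {\sc yes} otherwise.
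\end{enumerate}
\end{minipage}~}
\end{center}

\begin{theorem}\label{thm:fpt}
{\QL} is fixed-parameter tractable. If $\lambda(H)\le k$, then the algebraic number $\lambda(H)$ can be computed exactly in fixed-parameter time.
\end{theorem}
\begin{proof}
If $G\succeq0$, then $|g(a)|=|\tau(P_aG)|\le k$ for all $a$, and $\ell(G_{C(p)})\le L$ for all $p$ by Lemma~\ref{lem:pieces} and (\ref{eq:restrict}). So any answer given in Step 1 or 2 is correct. The answer in Step 3 is correct by Lemma~\ref{lem:positive}. If it is {\sc no}, then (\ref{eq:value}) gives $\lambda(H)$ from the reduced matrix of $J_0$.

Step 2 applies Lemma~\ref{lem:compress} at most $2n(m+1)$ times. The matrices in Step 3 have Gaussian integer entries and size bounded by a computable function of $k$, so they can be handled exactly through their characteristic polynomials.
\end{proof}

For diagonal $H$, Theorem~\ref{thm:structure} holds with $q(k)=k$. To see this, run the substitution algorithm of \cite{CGJ,CGJKR}, always imposing an equation that a fixed optimal assignment satisfies. Each step gains at least $1$, so no equation is left after at most $k$ steps. Our bounds are far larger than this one, and than the running time in \cite{CFG}. The next section explains why.

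\section{Lower Bounds for Hamiltonians above Average}\label{sec3}

In this section we show that $q(k)$ has no elementary bound, and we derive conditional lower bounds on the running time. The idea is as follows. The operator $2^rE_r$ is a single piece, but $2E_r$ has tiny Pauli coefficients and is not a sum of pieces at all when $r\ge2$. We simulate it exactly with only $2^{O(\log^*r)}$ pieces by minimizing over auxiliary variables. This is an exact counterpart of the perturbation gadgets of~\cite{KKR}.

A \emph{form} on $n\ge0$ qubits is a real-valued function
\[
\Phi(x_1,\ldots,x_N)=\sum_{i=1}^K\ip{x_{\alpha_i}}{X_ix_{\beta_i}}
\]
of vectors $x_1,\ldots,x_N\in\mathbb C^{2^n}$, where each $X_i=Q_i\sigma(\cS_i)$ is a piece. Its \emph{cost} is $K$ and its \emph{depth} is $\max_i\log_2|\cS_i|$. The form \emph{realizes} an operator $T$ if it has two distinguished variables $x,y$ such that, for all values of $x$ and $y$, its minimum over the other (\emph{hidden}) variables exists and equals $2\re\ip{x}{Ty}$. When we add forms, we keep their hidden variables apart.

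Every element of $\cP$ is realized with cost $2$ and depth $0$. Suppose that $T$ and $T'$ are realized by forms $\Phi$ and $\Phi'$ of costs $K$ and $K'$. We have the following rules, of which only (R3) increases the depth.
\begin{itemize}
\item[(R1)] $T+T'$ is realized with cost $K+K'$.
\item[(R2)] $\ii T$, $T\otimes I$ and all Clifford conjugates of $T$ are realized with cost $K$.
\item[(R3)] $T\otimes2^jE_j$ is realized with cost $K$, and the depth grows by $j$.
\item[(R4)] If $T$ and $T'$ are unitary, then $TT'$ is realized with cost $K+K'+3$.
\end{itemize}
For (R1), add the forms. For $\ii T$ and for conjugates, change variables. For the two tensor products, tensor every piece with $I$ or with $2^jE_j$. In the standard basis of the new qubits, the result splits into independent copies of $\Phi$ with nonnegative weights. For (R4), take $\Phi(x,-z)+\Phi'(z,y)+\|x\|^2+\|y\|^2+\|z\|^2$ with a new hidden variable $z$. Minimizing over the old hidden variables leaves
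\[
\|z-T^*x+T'y\|^2+2\re\ip{x}{TT'y}.
\]

An operator on at least $d$ qubits is a \emph{$d$-gate} if it acts as the identity outside some set of at most $d$ qubits and has one of two shapes on that set: $\kb uv$ for binary strings $u,v$, or the permutation $\ket u\mapsto\ket{Mu}$ for an invertible matrix $M$ over $\F_2$. The proof of the next lemma uses a form of gate teleportation \cite{GC}.

\begin{lemma}\label{lem:gates}
Let $W$ be a product of $g\ge1$ $d$-gates and let $h=\max(d+1,8g)$. Suppose that for each $1\le r\le h$ we are given a form of cost at most $K$ and depth at most $h$ that realizes $2E_r$. Then in polynomial time we can construct a form of cost $O(gK)$ and depth at most $h$ that realizes $2^{2-3dg}\,W\otimes E_{d+8g}$.
\end{lemma}
\begin{proof}
Consider a permutation gate, which we may assume to act on exactly $d$ qubits. Add $d$ auxiliary qubits. Write $\ket{u,v}$ for the basis states of these two registers and $\ket+$ for the uniform superposition on $d$ qubits. Project, in this order, onto the seven subspaces given by
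\begin{gather*}
v=0;\quad \text{second register }\ket+;\quad v=Mu;\quad \text{first register }\ket+;\\
u=v;\quad \text{second register }\ket+;\quad v=0.
\end{gather*}
Each projection is the projector of a stabilizer group of order $2^d$. After the first one, each multiplies by $2^{-d/2}$ along the chain
\[
\ket{u,0}\to\ket{u,+}\to\ket{u,Mu}\to\ket{+,Mu}\to\ket{Mu,Mu}\to\ket{Mu,+}\to\ket{Mu,0}.
\]
So their product is the gate tensored with $2^{-3d}E_d$. A gate $\kb uv$ is a Pauli string times the projector $\kb vv$, and we multiply it by the seven projectors for $M=I$. Using the same auxiliary qubits for all gates and inserting identities, we obtain
\[
2^{-3dg}\,W\otimes E_d=\prod_{i=1}^{8g}Q_i\Pi_i,
\]
where $Q_i\in\cP$ and $\Pi_i$ is the projector of a stabilizer group of order at most $2^d$.

For each $i$ take one more qubit, and define an operator on the old qubits and this one by
\[
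U_i=Q_i\Pi_i\otimes I+Q_i(I-\Pi_i)\otimes\mathsf X=(Q_i\otimes\mathsf X)\Bigl(I-2\Pi_i\otimes\frac{I-\mathsf X}2\Bigr).
\]
The last factor is a Clifford conjugate of $I-2E_r\otimes I$ for some $1\le r\le d+1$. Hence $U_i$ is unitary and is realized with cost $O(K)$. The same holds for $R=I-2I\otimes E_{8g}$, where $E_{8g}$ acts on the $8g$ new qubits. Each new qubit is used by one $U_i$ only, so
\[
(I-R)\,U_1\cdots U_{8g}\,(I-R)=4\Bigl(\prod_iQ_i\Pi_i\Bigr)\otimes E_{8g}=2^{2-3dg}\,W\otimes E_{d+8g}.
\]
The left-hand side is a signed sum of four products of at most $8g+2$ of these unitaries. It remains to apply (R4), (R2) and (R1).
\end{proof}

With $d$-gates we can describe a path of length about $2^d$. Exponential decay along this path produces a very small factor, which (R3) then exchanges for a projector on very many qubits.

\begin{lemma}\label{lem:projector}
For every $r\ge1$, a form of depth at most $r$ and cost $2^{O(1+\log^*r)}$ that realizes $2E_r$ can be constructed in time polynomial in $r$.
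\end{lemma}
\begin{proof}
First let $r\le64$ and $c=2^{r-1}$. For scalars, $\min_z(c|z|^2-2\re\bar zw)=-|w|^2/c$. Use this once with $w=x-y$ and $c-1$ times with each of $w=x$ and $w=y$, and add $|x|^2+|y|^2$. This realizes the scalar $1/c$ on zero qubits with bounded cost, and (R3) with $j=r$ gives $2E_r$.

Now let $r>64$. Put $d=\lceil\log_2r\rceil+1\ge8$, $p=2^d-2$ and $e=r-5d-6$. Then $0\le2e\le p$. Let $K$ be the largest cost of the forms already constructed for $2E_1,\ldots,2E_{d+1}$. Identify $\F_2^d$ with a field, and let $u_0,\ldots,u_p$ be the successive powers of a generator of its multiplicative group. Multiplication by this generator is a $d$-gate $M$, and
\[
T=M-\kb00-\kb{u_0}{u_p}=\sum_{j<p}\kb{u_{j+1}}{u_j}.
\]
Define
\[
\Lambda=3I-(1+\ii)T-(1-\ii)T^*-\kb{u_0}{u_0}-\kb{u_p}{u_p}.
\]
This operator is positive definite, since with $z_j=\langle u_j|z\rangle$ we have
\[
\ip z{\Lambda z}=3|\langle0|z\rangle|^2+|z_0|^2+\sum_{j<p}|(1-\ii)z_{j+1}-z_j|^2.
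\]

Let $\omega=(1+\ii)/2$. We claim that $\bra{u_a}\Lambda^{-1}\ket{u_b}$ equals $v_a$, where $v_a=\omega^{a-b}$ for $a\ge b$ and $v_a=\bar\omega^{b-a}$ for $a\le b$. Indeed, for $0<a<p$ the $u_a$-coordinate of $\Lambda\sum_jv_j\ket{u_j}$ is $3v_a-2\omega v_{a-1}-2\bar\omega v_{a+1}$. Here a neighbour of $a$ contributes $-2v_a$ if it is closer to $b$ than $a$ is, and $-v_a$ if it is farther. At the two ends, the extra diagonal term replaces the missing farther neighbour. So the coordinate is $1$ for $a=b$ and $0$ otherwise, as claimed.

For vectors $x,y,z$ on $d$ qubits put $\alpha=\langle0|x\rangle$, $\beta=\langle0|y\rangle$, $w=\alpha\ket{u_0}-\beta\ket{u_{2e}}$ and
\[
\phi(x,y,z)=\ip z{\Lambda z}-2\re\ip zw+|\alpha|^2+|\beta|^2.
\]
By the claim and the identity $\bar\omega^2=-\ii/2$,
\[
\min_z\phi=|\alpha|^2+|\beta|^2-\ip w{\Lambda^{-1}w}=2\re\ip{x}{(-\ii/2)^eE_d\,y}.
\]

The function $\phi$ is a sum of $O(1)$ terms $\re\ip{\xi}{\ii^jW\xi'}$, where $\xi,\xi'\in\{x,y,z\}$ and $W$ is a $d$-gate. By Lemma~\ref{lem:gates} with $g=1$, the operator $\ii^j2^{2-3d}W\otimes E_{d+8}$ is realized with cost $O(K)$ and depth at most $d+1$. Take one such form for each term, substitute $\xi,\xi'$ for its distinguished variables, and add these forms. The minimum over their hidden variables is $2^{3-3d}\phi$, evaluated at the components of $x,y,z$ in which the last $d+8$ qubits are zero. Hiding $z$ as well and applying (R2), we realize $2^{3-3d-e}E_{2d+8}$.

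Finally, (R3) with $j=3d+e-2$ gives $2E_{5d+6+e}=2E_r$. The depth is at most $d+1+j\le r$ and the cost is $O(K)$. The map $r\mapsto\lceil\log_2r\rceil+2$ reaches a value at most $64$ after $O(\log^*r)$ steps, which gives the bound on the cost. The field has fewer than $4r$ elements, so the construction takes polynomial time.
\end{proof}

It remains to pass from forms to Hamiltonians. Let $\Phi$ have cost $K$ and depth $h$. At most $2K$ variables occur in it. Index them by binary strings of length $c$, where $2^c\le4K$, and put
\begin{equation}\label{eq:ham}
G=\sum_{i=1}^K2^c\kb{\alpha_i}{\beta_i}\otimes X_i,\qquad k=\tau(G),\qquad H=kI-G.
\end{equation}
The quadratic form of $G$ is $2^c\Phi$. It is real-valued, so $G$ is Hermitian. Each summand of $G$ is a piece, so the Pauli coefficients of $G$ are Gaussian integers of modulus at most $K$. Being real, they are integers. Thus $H$ is an integral Hamiltonian with at most $4K^22^h$ terms, $|k|\le K$, and $\lambda(H)>k$ if and only if $\Phi$ takes a negative value.

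\begin{theorem}\label{thm:tower}
For every $r\ge2$ there is an integral Hamiltonian on at least $r$ qubits whose largest eigenvalue is simple and at most $2^{O(\log^*r)}$. Hence every function $q(k)$ with the property in Theorem~\ref{thm:structure} is at least a tower of twos of height $\Omega(\log k)$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:projector} and (R2), we can realize $-2E_r$ with cost $K=2^{O(\log^*r)}$. Substituting $x$ for $y$ gives a form $\Phi$ whose minimum over the hidden variables is $-4|\langle0|x\rangle|^2$. It takes a negative value, and it is nonnegative on the hyperplane $\langle0|x\rangle=0$. So the operator $G$ in (\ref{eq:ham}) has exactly one negative eigenvalue, counted with multiplicity. Since $\Phi\ge-4\|x\|^2$, this eigenvalue is at least $-4\cdot2^c\ge-16K$. Therefore $\lambda(H)$ is simple and at most $17K$.

When $\lambda(H)$ is simple, the state $\varphi$ in Theorem~\ref{thm:structure} must occupy all the qubits. Hence $q(k)\ge r$ for all $k\ge17K$.
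\end{proof}

By contrast, a system of linear equations in $n$ variables with a unique optimal assignment has $\lambda(H)\ge n$, by the remark at the end of Section~\ref{sec2}. Theorems~\ref{thm:structure} and~\ref{thm:tower} show that the best $q(k)$ is of tower type, but they leave a large gap in the height of the tower.

\begin{theorem}\label{thm:time}
Suppose that a deterministic algorithm solves {\QL} on instances $x$ in time $f(k)|x|^{O(1)}$. Let $\cal L$ be a language accepted by a nondeterministic Turing machine in space $O(n)$, where $n$ is the input length.
\begin{enumerate}
\item[(i)] If $f$ is elementary, then $\cal L$ can be decided in deterministic time $2^{o(n)}$.
\item[(ii)] If $f(k)=2^{k^{O(1)}}$, then $\cal L$ can be decided in deterministic time $2^{O(n^{1-\varepsilon})}$ for some $\varepsilon>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $n$ be large and let $1\le g\le\sqrt n$ be an integer. We reduce an input of length $n$, in time $2^{O(n/g)}$, to an instance with $k\le g\,2^{O(\log^*n)}$.

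We may assume that the machine has a single circular tape of $O(n)$ cells, which it erases before accepting. Encode a configuration by $N=\Theta(n)$ bits: first the state, then the tape read from the position of the head. Let $u$ be the initial configuration and $v$ the accepting one. Each transition acts on $N$ qubits as an operator $\kb{a}{b}$ on the state and the scanned cell, followed by a cyclic shift of the tape. Let $T$ be the sum of these operators and $\nu$ their number. Then $T$ has nonnegative entries and $\|T\|\le\nu$. Put $Y=(\nu+1)I-T$, so that $Y^{-1}=\sum_{j\ge0}T^j/(\nu+1)^{j+1}$. Then $\|Y^{-1}\|\le1$, and $\eta=\bra vY^{-1}\ket u$ is nonzero if and only if the input is accepted. Define
\[
W=Y^*(I-\kb uu)Y-\kb vv.
\]
If $\eta\ne0$, then $z=Y^{-1}\ket u$ gives $\ip z{Wz}=-\eta^2<0$. If $\eta=0$, take any $z$ and write $Yz=\theta\ket u+w$ with $w$ orthogonal to $\ket u$. Then $\ip z{Wz}=\|w\|^2-|\bra vY^{-1}w|^2\ge0$. So the input is rejected if and only if $W\succeq0$.

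Let $d=\lceil N/g\rceil$. Each of $\kb uu$ and $\kb vv$ is a product of at most $g$ $d$-gates. A shift of the tape by one cell is a product of $O(g)$ cyclic permutations of at most $d$ qubits each. Thus, after inserting identities, $W$ is a signed sum of $O(1)$ products of the same number $g'=O(g)$ of $d$-gates. By Lemmas~\ref{lem:gates} and~\ref{lem:projector}, a positive multiple of $W\otimes E_{d+8g'}$ is realized with cost $g\,2^{O(\log^*n)}$ and depth $O(d+g)=O(n/g)$. Substitute $x$ for $y$. The resulting form takes a negative value if and only if the input is accepted, and (\ref{eq:ham}) gives the required instance. (If $k<0$, then $\lambda(H)\ge0>k$, and we accept at once.)

So $\cal L$ can be decided in time $f(k)2^{O(n/g)}$. Suppose that $f$ is bounded by $j\ge1$ iterated exponentials, and let $\log^{(j)}$ denote the $j$-fold iterated logarithm. Take $g=\lceil\log^{(j+1)}n\rceil$. For large $n$ we have $k\le\log^{(j)}n$ and $f(k)\le n$, which proves (i). If $f(k)=O(2^{k^j})$ with $j\ge1$, take $\varepsilon=1/(2j+2)$ and $g=\lceil n^{\varepsilon}\rceil$. For large $n$ we have $k^j\le\sqrt n$, which proves (ii).
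\end{proof}

Satisfiability is decidable in linear space, so the conclusion of (ii) contradicts the Satisfiability Hypothesis of Stearns and Hunt \cite{SH}. Under that hypothesis, the running time of \cite{CFG} for linear equations cannot be achieved for Hamiltonians. We do not assume the Exponential Time Hypothesis. The recently reported subexponential algorithms for satisfiability do not save a fixed power in the exponent (see \cite{Mol}), and we know of no extension of them to linear space. Finally, Theorem~\ref{thm:time} concerns the exact problem defined in Section~\ref{sec2}. We have not proved it for the version in which $\lambda(H)$ is promised to be either at most $k$ or at least $k+1$.

\begin{thebibliography}{99}\small

\bibitem{ABD} S. Arunachalam, S. Bravyi and A. Dutt, A note on polynomial-time tolerant testing stabilizer states. Preprint, 2024.

\bibitem{BDH} Z. Bao, P. van Dordrecht and J. Helsen, Tolerant testing of stabilizer states with a polynomial gap via a generalized uncertainty relation. Proc. STOC 2025.

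\bibitem{BJL} M.J. Bremner, Z. Ji, X. Li, L. Mathieson and M.E.S. Morales, Parameterized complexity of weighted local Hamiltonian problems and the quantum exponential time hypothesis. arXiv:2211.05325.

\bibitem{CFG} R. Crowston, M. Fellows, G. Gutin, M. Jones, F. Rosamond, S. Thomass\'e and A. Yeo, Simultaneously satisfying linear equations over $\F_2$: MaxLin2 and Max-$r$-Lin2 parameterized above average. Proc. FSTTCS 2011; arXiv:1104.1135.

\bibitem{CGJ} R. Crowston, G. Gutin and M. Jones, Note on Max Lin-2 above average. Inform. Process. Lett. 110 (2010); arXiv:0911.5384.

\bibitem{CGJKR} R. Crowston, G. Gutin, M. Jones, E.J. Kim and I.Z. Ruzsa, Systems of linear equations over $\F_2$ and problems parameterized above average. Proc. SWAT 2010; arXiv:1002.0286.

\bibitem{Got} D. Gottesman, Stabilizer codes and quantum error correction. PhD thesis, Caltech, 1997.

\bibitem{GC} D. Gottesman and I.L. Chuang, Demonstrating the viability of universal quantum computation using teleportation and single-qubit operations. Nature 402 (1999).

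\bibitem{GS} B. Green and T. Sanders, A quantitative version of the idempotent theorem in harmonic analysis. Ann. of Math. 168 (2008); arXiv:math/0611286.

\bibitem{GKSY} G. Gutin, E.J. Kim, S. Szeider and A. Yeo, A probabilistic approach to problems parameterized above or below tight bounds. Proc. IWPEC 2009; arXiv:0906.1356.

\bibitem{HM} A.W. Harrow and A. Montanaro, Extremal eigenvalues of local Hamiltonians. Quantum 1 (2017); arXiv:1507.00739.

\bibitem{KKR} J. Kempe, A. Kitaev and O. Regev, The complexity of the local Hamiltonian problem. SIAM J. Comput. 35 (2006).

\bibitem{KN} N. Kocurek and C. Nirkhe, Spectral certificates and non-commutative sum-of-squares lower bounds for Hamiltonians. arXiv:2511.02264.

\bibitem{MRS} M. Mahajan, V. Raman and S. Sikdar, Parameterizing above or below guaranteed values. J. Comput. Syst. Sci. 75 (2009).

\bibitem{Mol} H. Molter, Running-time lower bounds under FPT $\ne$ W[1]. arXiv:2611.26080.

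\bibitem{MO} A. Montanaro and T.J. Osborne, Quantum boolean functions. Chicago J. Theoret. Comput. Sci. (2010).

\bibitem{RSV} B. Reed, K. Smith and A. Vetta, Finding odd cycle transversals. Oper. Res. Lett. 32 (2004).

\bibitem{San} T. Sanders, A quantitative version of the non-abelian idempotent theorem. Geom. Funct. Anal. 21 (2011).

\bibitem{SH} R.E. Stearns and H.B. Hunt III, Power indices and easier hard problems. Math. Systems Theory 23 (1990).

\end{thebibliography}

\end{document}
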